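# Rapid Mixing of the Metropolis Chain for Matching Problems with Concave Global Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Gibbs sampling of matchings in a complete bipartite graph when the utility is a concave Lipschitz function of $d$ additive scores. Minus the makespan of a schedule is an example. The known mixing bound for the Metropolis chain is exponential in the range of the utility, and hence in the problem size. For assignment problems, including scheduling on any number of unrelated machines, we prove polynomial mixing at every fixed temperature. The exponent depends on neither the temperature nor $d$. For general edge scores we prove a quasi-polynomial bound. We also obtain a polynomial-time approximate counting algorithm for logarithmically many knapsack constraints with bounded weights and linear capacities. The proofs bound the conductance of the chain through online discrepancy.

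## I. Introduction

In many allocation problems the utility of a matching is a property of the whole matching and not a sum over its edges. A standard approach is to run a Metropolis chain that favours matchings of high utility. The basic question is whether this chain reaches equilibrium in a reasonable time.

Consider the complete bipartite graph on $V_1=[m]$ and $V_2=[n]$, where $2\le m\le n$. Let $\mathcal N$ be the set of matchings that cover $V_1$. For a utility $U:\mathcal N\to\mathbb R$ and $\beta>0$, the Gibbs distribution is $\pi(M)\propto e^{\beta U(M)}$. Moothedath, Chaporkar and Belur [1] proposed a Metropolis chain for $\pi$ and bounded its mixing time by a polynomial times $\alpha^6$, where
$$\alpha=\exp\{\beta(U_{\max}-U_{\min})\}.$$
In their scheduling and knapsack examples the range of $U$ can be of order $m$, so this bound is exponential for every fixed $\beta$. We remove the exponential factor for the following class.

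**Definition 1.1.** A utility is *concave* if
$$U(M)=\sum_{e\in M}w_e+\varphi(A(M)),\qquad A(M)=\sum_{e\in M}a_e,$$
where $w_e\in\mathbb R$, the *scores* $a_e\in\mathbb R^d$ satisfy $\|a_e\|_2\le1$, and $\varphi:\mathbb R^d\to\mathbb R$ is concave with $|\varphi(u)-\varphi(v)|\le\|u-v\|_\infty$.

No smoothness is assumed, and $d$ may grow with the problem.

In an *assignment instance*, $V_2$ is divided into $K$ blocks of at least $m$ nodes each, and $w_{iz}$ and $a_{iz}$ depend on $z$ only through its block. The utility is then a function of the *assignment* $x\in[K]^m$, which records the block of each node of $V_1$. All three examples in [1] use such blocks, with $n=mK$. We give four applications.

### A. Job Scheduling

Job $i$ takes time $s_{ij}\in[0,1]$ on machine $j$. Put $a_{ij}=s_{ij}\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th unit vector. Then $A(M)$ is the vector of loads, and $\varphi(u)=-\max_ju_j$ gives minus the makespan. The choice $\varphi(u)=\min_ju_j$ gives max-min fair allocation.

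### B. Multiple Knapsack Problem

Item $i$ has volume $c_i\le1$ and earns an arbitrary reward $w_{ij}$ in knapsack $j$, whose capacity is $C_j$. One extra block holds the unpacked items. Put $a_{ij}=c_i\mathbf 1_j$ and $\varphi(u)=-\max_j(u_j-C_j)_+$. Thus an infeasible packing is penalized by its largest overflow, in place of the constant utility it receives in [1].

### C. Multidimensional Knapsack Problem

For $d$ linear inequalities in $m$ binary variables, take $K=2$ and penalize the largest violation. We use this soft version to count the solutions of the hard constraints.

### D. Matching with Shared Resources

Let $m=n$, and suppose that edge $e$ uses the amounts $a_e$ of $d$ shared resources. Minus the largest total usage is a concave utility. This is not an assignment instance, since the nodes of $V_2$ are all different.

Additive utilities can be sampled by the algorithms for the permanent [2], [3]. The closest work on non-additive constraints is that of Morris and Sinclair [4]. They proved rapid mixing for a fixed number $d$ of knapsack constraints, with an exponent that grows with $d$. Dyer's dynamic program [5] takes time $m^{O(d)}$. Kleer [6] and Chen and Liu [7] handle convex congestion costs on many resources, but their costs depend on the *number* of users of a resource, which corresponds to jobs of equal size. Mikulincer and Sohn [8] treat a concave quadratic function of one score on the hypercube. Guo, Spielman and Zhang [9] design a rapidly mixing Ising model in order to balance vectors, whereas we use vector balancing to analyse a given chain. To our knowledge, no polynomial-time sampler was known for Example A with an unbounded number of machines.

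The contributions of this paper are as follows.

- For assignment instances, the chain of [1] mixes in time $n^{O(1)}\exp\{O(\beta\sqrt{\ln(md)})\}\ln(e\alpha/\epsilon)$. This is polynomial even for $\beta$ of order $\sqrt{\ln(md)}$. A similar bound holds for the single-site chain on $[K]^m$.
- For every complete bipartite graph and every concave utility with $|w_e|\le1$, the chain mixes in quasi-polynomial time for each fixed $\beta$.
- The solutions of $d$ knapsack constraints with bounded weights and linear capacities can be approximately counted in time $\mathrm{poly}(m,d)\exp\{O(\sqrt{d\ln(md)})\}$.

Our paths stay close to a straight line in the space of scores, as in [4], and we pair each state with a complementary one, as in [2]. The new step is to couple the two endpoints one coordinate at a time and to choose the path *online*. Every online choice turns out to have low congestion. We can therefore use the online balancing theorem of Kulkarni, Reis and Rothvoss [10], whose guarantee does not depend on the dimension.

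Section II gives two obstacles to rapid mixing. Section III describes the chains and the balancing theorem. Section IV develops the conductance method, and Section V contains the main results. Section VI concludes. The coupling needed for general matchings is constructed in the Appendix.

## II. Obstacles to Rapid Mixing

The chain of [1] moves one node of $V_1$ or swaps the partners of two. Its conductance $\Phi$ and mixing time $\tau_\epsilon$, recalled in Section IV, satisfy $\tau_{1/4}\ge1/(4\Phi)$.

**Proposition 2.1.** (a) If concavity is dropped from Definition 1.1, the mixing time can be exponential in $m$ for every $\beta>\ln4$, even with $d=1$.

(b) For job scheduling with three jobs, the mixing time can be at least $e^{\beta/2}/4$.

*Proof.* (a) Let $m$ be odd. Take two blocks of size $m$ with scores $+1$ and $-1$, and let $\varphi(u)=|u|$. The set $\{A>0\}$ has probability $1/2$ and can be left only from $\{A=1\}$. At least a fraction $4^{-m}$ of all matchings have $A=m$. Hence $\pi(A=1)\le4^me^{-\beta(m-1)}$.

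(b) Take three machines, with $s_{ij}=1/2$ for $j\in\{i,i+1\}$ modulo 3 and $s_{ij}=1$ otherwise. Two schedules have makespan $1/2$, and they differ in all three jobs. Every other schedule has makespan at least 1. A move out of either optimal schedule is therefore accepted with probability at most $e^{-\beta/2}$. ∎

Thus neither concavity nor an exponential dependence on $\beta$ can be dispensed with.

## III. The Randomized Method

### A. The Algorithm

One step of the *matching chain* [1] from $M$ is as follows.

1. With probability $1/2$, stay at $M$. Otherwise choose $y\in V_1$ and $z\in V_2$ uniformly.
2. Form $M'$ by matching $y$ to $z$. If $z$ had another partner, give that node the old partner of $y$.
3. Move to $M'$ with probability $\min\{1,\pi(M')/\pi(M)\}$.

The *single-site chain* for a positive distribution on $[K]^m$ is defined in the same way. It proposes a uniform value for a uniform coordinate. Both chains are lazy and reversible. Two distinct states are *adjacent* if one can be proposed from the other.

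### B. Preliminary Results

A random vector $Y$ is *$c$-subgaussian* if $\mathbb E\exp(\langle Y,\theta\rangle^2/c^2)\le2$ for all unit vectors $\theta$. The least such $c$ is a norm, and $\mathbb P(|\langle Y,\theta\rangle|\ge y)\le2e^{-y^2/c^2}$.

**Proposition 3.1** ([10, Theorem 1]). There is a randomized online algorithm that reads vectors $v_1,v_2,\dots$ with $\|v_i\|_2\le1$ and outputs a sign $\varepsilon_i$ after reading $v_i$. For every fixed input, each prefix sum $\sum_{i\le k}\varepsilon_iv_i$ is 10-subgaussian.

This algorithm is used only in the analysis, so its running time plays no role.

**Lemma 3.2.** There are $J\le2m^2$, numbers $t_0,\dots,t_J\in[0,1]$, and a randomized algorithm with the following properties. It reads $v_1,\dots,v_m$ with $\|v_i\|_2\le1$ and produces $\xi^0,\dots,\xi^J\in\{0,1\}^m$, fixing the $i$th bit of every string after reading $v_i$. Moreover:

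1. $\xi^0$ is all zeros, $\xi^J$ is all ones, and consecutive strings differ in at most one bit.
2. For every fixed input and every $j$, the vector $\sum_i(\xi^j_i-t_j)v_i$ is 32-subgaussian.
3. Every $t\in[0,1]$ is within $1/m$ of some $t_j$.

*Proof.* Choose $h$ with $m\le2^h<2m$. We first round a multiple $t\in[0,1]$ of $2^{-h}$, one binary digit at a time as in [11]. Take $h$ independent copies of the algorithm in Proposition 3.1. When $v_i$ arrives, set $y_i=t$ and do the following for $g=h,\dots,1$. If $y_i$ is an odd multiple of $2^{-g}$, give $v_i$ to copy $g$ and add $2^{-g}$ times the returned sign to $y_i$. Otherwise give that copy the zero vector.

At the end $y_i\in\{0,1\}$. Conditional on the copies above $g$, the input of copy $g$ is fixed. By the triangle inequality, every prefix sum of $(y_i-t)v_i$ is 10-subgaussian.

Let $y^{(k)}$ be the string obtained for $t=k2^{-h}$. Pass from $y^{(k-1)}$ to $y^{(k)}$ by replacing the bits from left to right, and give the intermediate strings the value $t_j=(k-1)2^{-h}$. The vector in property 2 is then a signed sum of three of the prefix sums above, plus a fixed vector of length at most $m2^{-h}\le1$. ∎

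## IV. Conductance and Online Paths

### A. Conductance

For a set $S$ of states, define the *cut weight*
$$W(S)=\sum_{\substack{z\in S,\ z'\notin S\\ z,z'\text{ adjacent}}}\min\{\pi(z),\pi(z')\}.$$
The stationary flow of the matching chain out of $S$ is at least $W(S)/(2mn)$. The conductance $\Phi$ is the minimum of this flow divided by $\pi(S)$, over sets with $0<\pi(S)\le1/2$.

Let $\tau_\epsilon$ be the time needed to come within total variation distance $\epsilon$ of $\pi$ from every start. The standard bounds [2], [12] are
$$\mathrm{gap}\ge\Phi^2/2,\qquad \tau_\epsilon\le\left\lceil \mathrm{gap}^{-1}\,(m\ln n+\ln\alpha+\ln\epsilon^{-1})\right\rceil, \tag{1}$$
where gap denotes the spectral gap. For the single-site chain, replace $n$ by $K$.

### B. Splits

We use the following substitute for the encoding in a canonical path argument.

**Definition 4.1.** A positive random variable $R$ is a *weight* of a random state $Z$ if $\mathbb E[\mathbf 1\{Z=z\}/R]\le1$ for every state $z$. Let $X\sim\nu$ and $X'\sim\nu'$ be coupled. A pair $(Z,\bar Z)$ is a *split* of $(X,X')$ if $Z$ and $\bar Z$ have weights $R$ and $\bar R$ with
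$$\mathbb E\sqrt{\frac{R\bar R}{\nu(X)\nu'(X')}}\le1. \tag{2}$$

The next lemma holds for any symmetric adjacency relation.

**Lemma 4.2.** Suppose that $\nu(x)\nu'(x')\le\Lambda\pi(x)\pi(x')$ for all $x,x'$. Let $(Z_j,\bar Z_j)$, $0\le j\le J$, be splits. Suppose that, with probability at least $\eta$, all of the following hold:

- $Z_0\in S$ and $Z_J\notin S$;
- consecutive states $Z_j$ are equal or adjacent;
- $\pi(X)\pi(X')\le e^D\pi(Z_j)\pi(\bar Z_j)$ for all $j$.

Then
$$W(S)\ge\Big(\frac{\eta}{4(J+1)}\Big)^4\frac{e^{-D}}{\Lambda}.$$

*Proof.* Put $\delta=\eta/(4(J+1))$. The definition of a weight gives $\mathbb E[\pi(\bar Z_j)/\bar R_j]\le1$. By Markov's inequality, each of
$$\bar R_j\ge\delta\,\pi(\bar Z_j),\qquad R_j\bar R_j\le\delta^{-2}\nu(X)\nu'(X')$$
fails with probability at most $\delta$. Let $\mathcal G$ be the event that these hold for all $j$, together with the three hypotheses. Then $\mathbb P(\mathcal G)\ge\eta/2$.

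On $\mathcal G$ we have $R_j\le\Lambda'\pi(Z_j)$, where $\Lambda'=\delta^{-3}\Lambda e^D$. Since $R_j$ is a weight, $\mathbb P(\mathcal G,\,Z_j=z)\le\Lambda'\pi(z)$. Hence
$$\mathbb P(\mathcal G,\ Z_{j-1}=z,\ Z_j=z')\le\Lambda'\min\{\pi(z),\pi(z')\}.$$
On $\mathcal G$ some step leaves $S$, so $\eta/2\le J\Lambda'W(S)$. ∎

Concavity supplies the third hypothesis. Suppose that $Z$ and $\bar Z$ together contain the same multiset of edges as $X$ and $X'$. Suppose also that $A(Z)$ is within $\ell_\infty$ distance $y$ of $(1-t)A(X)+tA(X')$ for some $t\in[0,1]$. Then $A(\bar Z)$ is within $y$ of $tA(X)+(1-t)A(X')$. The terms $w_e$ cancel, and so
$$U(Z)+U(\bar Z)\ge U(X)+U(X')-2y. \tag{3}$$

### C. Online Rules

Let $\nu$ and $\nu'$ be arbitrary distributions on $[K]^m$. Their *sequential coupling* draws $(X_i,X_i')$, for $i=1,\dots,m$, from a maximal coupling of the two conditional laws given the earlier coordinates.

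An *online rule* chooses a bit $\xi_i$ as a function of $X_{\le i}$, $X'_{\le i}$ and an independent random seed. It sets $(Z_i,\bar Z_i)=(X_i,X_i')$ if $\xi_i=0$, and $(Z_i,\bar Z_i)=(X_i',X_i)$ if $\xi_i=1$.

**Lemma 4.3.** Every online rule produces a split of the sequential coupling.

This is a coupling form of the four functions theorem [13]. Halikias, Klartag and Slomka [14] extended that theorem to a class of maps that do not look ahead. Gozlan, Roberto, Samson and Tetali [15] gave transport proofs of related inequalities.

*Proof.* Condition on the seed and on the first $i-1$ coordinates of $X$ and $X'$. Let $p,p',q,\bar q$ be the conditional laws of $X_i,X_i',Z_i,\bar Z_i$. Then $q+\bar q=p+p'$.

Let $R$ be the product over $i$ of $q(Z_i)$, and define $\bar R$ likewise. These are weights, because each factor $\mathbf 1\{Z_i=z_i\}/q(Z_i)$ has conditional expectation at most 1. Also, $\nu(X)$ is the product of the factors $p(X_i)$, and similarly for $\nu'(X')$. It therefore suffices to show
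$$\mathbb E\sqrt{\frac{q(Z_i)\,\bar q(\bar Z_i)}{p(X_i)\,p'(X_i')}}\le1. \tag{4}$$

We bound the left side by charges to the symbols $c\in[K]$.

- If $X_i=X_i'=c$, use $\sqrt y\le(1+y)/2$ and charge the result to $c$.
- If $X_i\ne X_i'$, write the ratio as $\frac{Q}{p(X_i)}\cdot\frac{Q'}{p'(X_i')}$. Here $Q$ is $q(X_i)$ or $\bar q(X_i)$, according to whether $X_i$ is given to $Z$ or to $\bar Z$, and $Q'$ is defined likewise for $X_i'$. By the AM-GM inequality, we may charge $Q/(2p(X_i))$ to $X_i$ and $Q'/(2p'(X_i'))$ to $X_i'$.

Fix $c$. Write $q,\bar q$ for the values at $c$, and let $p^+>0$ and $p^-$ be the larger and the smaller of $p(c),p'(c)$. The event $X_i=X_i'=c$ has probability $p^-$. By maximality, all other occurrences of $c$ come from the side with probability $p^+$. Of these, mass $q-p^-$ goes to $Z$ and mass $\bar q-p^-$ goes to $\bar Z$. The expected charge to $c$ is thus at most
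$$\frac{p^-}2+\frac{q\bar q+(q-p^-)q+(\bar q-p^-)\bar q}{2p^+}
=\frac{p^++p^-}2-\frac{(q-p^-)(\bar q-p^-)}{2p^+},$$
where the equality uses $q+\bar q=p^++p^-$. The subtracted term is nonnegative. Summing over $c$ gives (4). ∎

## V. Main Results

In the statements below, $C$ is an absolute constant and $0<\epsilon<1$.

**Theorem 5.1.** Let $U$ be a concave utility on $[K]^m$. The single-site chain for $\pi\propto e^{\beta U}$ satisfies
$$\mathrm{gap}^{-1}\le(mK)^C\exp\{C\beta\sqrt{\ln(md)}\}.$$

**Theorem 5.2.** For every assignment instance with a concave utility, the matching chain satisfies
$$\tau_\epsilon\le n^C\exp\{C\beta\sqrt{\ln(md)}\}\,\ln(e\alpha/\epsilon).$$

**Theorem 5.3.** For every $\beta$ there is a constant $C_\beta$ such that the following holds. For all $m\le n$ and every concave utility with $|w_e|\le1$, the matching chain satisfies
$$\tau_\epsilon\le\exp\{C_\beta\ln^2(nd)\}\,\ln(e/\epsilon).$$

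The exponential factor in Theorems 5.1 and 5.2 is at most $md\,e^{C^2\beta^2/4}$. In particular, the chain for job scheduling mixes in time $(mK)^{O(1)}e^{O(\beta^2)}\ln(e/\epsilon)$.

**Corollary 5.4.** The following quantities have randomized $(1\pm\epsilon)$-approximation algorithms.

(a) The sum $\sum_{x\in[K]^m}e^{\beta U(x)}$ for a concave utility, given an oracle for $\varphi$. The time is polynomial in $m$, $K$, $d$, $\ln\alpha$, $1/\epsilon$ and $\exp\{\beta\sqrt{\ln(md)}\}$.

(b) The number of $x\in\{0,1\}^m$ satisfying $\sum_ic_{ij}x_i\le C_j$ for $j=1,\dots,d$, where $|c_{ij}|\le1$, $C_j\ge\delta m$ and $0<\delta\le1$. The time is polynomial in the input size, $1/\epsilon$ and $\exp\{\delta^{-1}\sqrt{d\ln(md)}\}$. For fixed $\delta$, this is polynomial whenever $d=O(\ln m)$.

*Proof of Theorem 5.1.* Let $0<\pi(S)\le1/2$. Couple $\nu=\pi(\cdot\mid S)$ and $\nu'=\pi(\cdot\mid S^c)$ sequentially. Run the algorithm of Lemma 3.2 on
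$$v_i=\tfrac12(a_{iX_i'}-a_{iX_i}).$$
Each string $\xi^j$ is an online rule. By Lemma 4.3 we obtain splits $(Z_j,\bar Z_j)$, and the states $Z_j$ form a path from $X\in S$ to $X'\notin S$.

The pair $(X,X')$ is independent of the seed, so conditional on this pair the input is fixed. Take a union bound over $j$ and the $d$ coordinates. With probability at least $3/4$, every $A(Z_j)$ is within $O(\sqrt{\ln(md)})$ of the segment from $A(X)$ to $A(X')$.

By (3), Lemma 4.2 applies with $\eta=3/4$, $\Lambda=2/\pi(S)$ and $D=O(\beta\sqrt{\ln(md)})$. It gives $W(S)=\Omega(m^{-8}e^{-D})\,\pi(S)$. Now use (1). ∎

*Proof of Theorem 5.2.* We refer to the nodes of $V_1$ as jobs. Let block $j$ have $b_j\ge m$ nodes, and let $n_j(x)$ be the number of jobs assigned to it. Under $\pi$, the assignment has law
$$\mu(x)\propto e^{\beta U(x)}\prod_j b_j(b_j-1)\cdots(b_j-n_j(x)+1).$$

*Step 1: cut weights of $\mu$.* We repeat the previous proof and control the extra product. Fix a block, and let $n^-\le n^+$ be its two counts in $X$ and $X'$. Its counts in $Z$ and $\bar Z$ have the same sum.

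If those counts lie in $[n^-,n^+]$, the block adds nothing to $D$, because falling factorials are log-concave. Otherwise they are $n^++k\le m$ and $n^--k\ge0$ for some $k\ge1$. The block then adds at most
$$k\ln\Big(1+\frac{n^+-n^-+k}{m-n^+-k+1}\Big). \tag{5}$$
The sum of these terms is at most $m\ln(1+m)$, so we may assume that $m$ exceeds an absolute constant.

We balance the counts along with the scores, using
$$v_i=\tfrac13\big(a_{iX_i'}-a_{iX_i},\ \mathbf 1_{X_i'}-\mathbf 1_{X_i}\big).$$
Given $(X,X')$, at most $2m$ count coordinates are used. Hence there is an integer $u=O(\sqrt{\ln m})$ such that, with probability at least $1/2$, all count errors are at most $u$ and all score errors are $O(\sqrt{\ln(md)})$. We may assume $3u\le m/8$.

Call a block *heavy* if $n^+>3m/4$. Heavy blocks need separate treatment, because the denominator in (5) can be small. Choose a set $\mathcal T\subseteq[K]^2$ as follows.

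- If two different blocks $j$ and $j'$ are heavy, in $X$ and $X'$ respectively, let $\mathcal T=\{(j,j')\}$.
- If exactly one block $j$ is heavy and $n^+-n^-\ge2u$, let $\mathcal T$ be the moves out of $j$ when its count falls from $X$ to $X'$, and the moves into $j$ when it rises.
- Otherwise let $\mathcal T=\emptyset$.

The first $2u$ jobs with $(X_i,X_i')\in\mathcal T$ are *reserved*. In the first two cases there are at least that many such jobs. The path has three phases. It switches the first $u$ reserved jobs, then follows Lemma 3.2 on the unreserved jobs, and finally switches the other reserved jobs. Reserved jobs are given to the algorithm as zero vectors.

In the first two cases, the count of a heavy block never leaves $[n^-,n^+]$. Indeed, each reserved job moves the count one step in the required direction. During the middle phase, the count stays within $u$ of the interval $[n^-+u,\,n^+-u]$.

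For all other blocks $k\le3u$. A block that is not heavy contributes at most $24un^+/m$ to (5), and these contributions total at most $48u$. A heavy block in the third case contributes at most $3u\ln(1+5u)$. The reserved jobs change the score errors by $O(u)$. Thus
$$D=O\big(\beta\sqrt{\ln(md)}+\ln m\big).$$

The choice of $\mathcal T$ is not online, but it has at most $(K+1)^2$ values. Fix its most likely value, and use that value for all $(X,X')$, reserving fewer jobs if fewer exist. Every state of the path now comes from an online rule. Lemma 4.2 with $\eta=1/(2(K+1)^2)$ gives $W(S)\ge h\mu(S)$ whenever $\mu(S)\le1/2$, where
$$h^{-1}\le n^{O(1)}\exp\{O(\beta\sqrt{\ln(md)})\}.$$

*Step 2: from assignments to matchings.* Put
$$\mathcal E_\pi(f)=\sum\min\{\pi(M),\pi(M')\}\,(f(M)-f(M'))^2,$$
summed over unordered adjacent pairs. Define $\mathcal E_\mu$ likewise. Let $\bar f(x)$ be the average of $f$ over the matchings with assignment $x$. Step 1 and (1) give $\mathrm{Var}_\mu\bar f\le4mKh^{-2}\mathcal E_\mu(\bar f)$.

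For adjacent assignments $x$ and $x'$, the adjacent pairs of matchings above them form a biregular bipartite graph with positive degrees. Jensen's inequality therefore gives $\mathcal E_\mu(\bar f)\le\mathcal E_\pi(f)$.

Given $x$, the matching is uniform on a vertex-transitive graph of diameter at most $m$. Join two independent uniform vertices by a uniform shortest path, padded to length $m$. By transitivity, every position on this path is uniform. The Cauchy-Schwarz inequality then gives $\mathbb E\,\mathrm{Var}(f\mid x)\le m^2\mathcal E_\pi(f)$.

Hence $\mathrm{Var}_\pi f\le(4mKh^{-2}+m^2)\mathcal E_\pi(f)$. The Dirichlet form of the matching chain is at least $\mathcal E_\pi(f)/(2mn)$, and (1) completes the proof. ∎

For general matchings we need the following lemma, which is proved in the Appendix. We call the nodes on the two sides rows and columns.

**Lemma 5.5.** Fix $\kappa\in(0,1)$, let $n$ be sufficiently large, and put $L=\ln(nd)$. Let $\nu$ and $\nu'$ be positive distributions on the permutations of at most $n$ elements. Suppose that a transposition changes each of them by a factor of at most $1/\kappa$.

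Then there are a coupling $(X,X')$ and splits $(Z_j,\bar Z_j)$, $0\le j\le n^2$, with $Z_0=X$ and $Z_{n^2}=X'$. Each pair $Z_j,\bar Z_j$ has the same multiset of edges as $X,X'$. With probability at least $1-n^{-5}$:

- consecutive states $Z_j$ differ in $O(L)$ rows;
- every $A(Z_j)$ is within $\ell_\infty$ distance $O(L^2)$ of the segment from $A(X)$ to $A(X')$.

The implied constants depend only on $\kappa$.

*Proof of Theorem 5.3.* Add $n-m$ rows with zero weights and scores. Lifting a set of matchings to permutations preserves its probability and its cut weight. We may thus assume $m=n$.

A transposition changes $U$ by at most 8. Put $\kappa=e^{-8\beta}/2$. We may assume that $n$ is large in terms of $\beta$, since otherwise all stationary probabilities are bounded below by a constant.

Let $0<\pi(S)\le1/2$. A *cell* is a set of permutations obtained by fixing the partners of the first few rows. Call a cell $\mathcal C$ *pivotal* if some edge $e$ at its next row satisfies
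$$\pi(S\mid\mathcal C,\,e\in M)-\pi(S\mid\mathcal C)\ge\frac1{2n}.$$
As a member of $S$ is revealed row by row, the conditional probability of $S$ rises from at most $1/2$ to 1. Hence the maximal pivotal cells cover $S$, and they are disjoint. It suffices to prove $W(S)\ge e^{-O(L^2)}$ for the conditional distribution on each pivotal cell.

This conditional distribution again comes from a concave utility, and we continue to call it $\pi$. Let $\nu'=\pi$ and $\nu(M)\propto\pi(M)(1+\mathbf 1\{e\in M\})$. Both satisfy the hypothesis of Lemma 5.5, and $\nu\le2\pi$. Since $\pi(e\in M)\ge\kappa/n$,
$$\mathbb P(X\in S,\ X'\notin S)\ge\nu(S)-\nu'(S)\ge\frac{\kappa}{4n^2}.$$

Apply Lemmas 5.5 and 4.2 with $\eta=n^{-3}$, $\Lambda=2$ and, by (3), $D=O(L^2)$. This gives cut weight $e^{-O(L^2)}$ when permutations differing in $O(L)$ rows are regarded as adjacent.

Each such pair across the cut is joined by $O(L)$ transpositions, one of which crosses the cut. Along the way $\pi$ changes by a factor $e^{O(L)}$. Each crossing transposition serves at most $n^{O(L)}$ pairs. The cut weight for transpositions is therefore also at least $e^{-O(L^2)}$. Summing over the cells and using (1) proves the theorem. ∎

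*Proof of Corollary 5.4.* (a) Replace $\varphi$ by $(k/k_0)\varphi$ for $k=0,\dots,k_0$, where $k_0=\lceil2\beta m\rceil$. For $k=0$ the sum factorizes. The ratio of consecutive sums is a Gibbs expectation of $e^{\beta\varphi/k_0}$, whose values differ by a factor of at most $e$. Estimate each ratio by sampling, using Theorem 5.1.

(b) Scale the inequalities so that all right-hand sides equal $B=m/\lambda$, where $\lambda=\sqrt d/\delta$. The coefficient vector of each variable then has Euclidean norm at most 1. Let $T(x)$ be the largest left-hand side, and put $g(s)=\ln|\{x:T(x)\le s\}|$. For $s\ge0$ we have $0\le g(s)\le m$.

We claim that, for some $r=O(\sqrt{\ln(md)})$ with $r\ge1$, all $0\le s<s'$ and all $0\le h\le s'-s$,
$$g(s)+g(s')\le g(s+h+r)+g(s'-h+r)+9. \tag{6}$$
Couple the uniform distributions on $\{T\le s\}$ and $\{T\le s'\}$ sequentially. Use the string of Lemma 3.2 whose $t_j$ is nearest to $h/(s'-s)$. With probability at least $1/2$,
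$$T(Z)\le s+h+r,\qquad T(\bar Z)\le s'-h+r.$$
By Lemma 4.3 and Markov's inequality, after discarding three events of probability at most $1/8$ we also have
$$R^{-1}\le8e^{g(s+h+r)},\qquad \bar R^{-1}\le8e^{g(s'-h+r)},\qquad R\bar R\le64e^{-g(s)-g(s')}.$$
Multiplying these inequalities proves (6).

If $B<2r$, exhaustive enumeration meets the time bound. Otherwise fix $y\ge0$ and apply (6) with $s'=B+y$ and $h=y+r$. Average over the multiples $s$ of $y+2r$ in $[0,B/2]$. The increments of $g$ telescope, which gives
$$g(B+y)-g(B)\le2\lambda(y+2r)+9.$$

Take $U=-(T-B)_+$ and $\beta=2\lambda+1$. The partition function is at most
$$\sum_{k\ge0}e^{g(B+k+1)-\beta k}\le e^{g(B)+O(\lambda r)}.$$
A Gibbs sample is therefore feasible with probability at least $e^{-O(\lambda r)}$. Estimate this probability by sampling, and multiply it by the estimate from (a). ∎

## VI. Conclusion

For assignment problems with a concave utility, the Metropolis chain mixes rapidly at every fixed temperature. The range of the utility enters only through $\ln\alpha$, and its place in the conductance bound is taken by an online discrepancy. These are results about sampling, and they do not make the NP-hard optimization problem of [1] easy. We have not tried to optimize the polynomial exponents.

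Three questions remain open. For general matchings our bound is only quasi-polynomial, and we expect a polynomial one. For scheduling, the dependence on $\beta$ lies between $e^{\Omega(\beta)}$ and $e^{O(\beta^2)}$. Finally, we do not know whether the condition $\|a_e\|_2\le1$ can be weakened to $\|a_e\|_\infty\le1$.

## Appendix: Proof of Lemma 5.5

Two permutations differ along alternating cycles. An online rule must decide on a cycle before seeing all of it, so Proposition 3.1 does not apply. We decide these cycles at random and cancel the resulting error using extra 4-cycles planted in the coupling. All constants below depend only on $\kappa$.

### A. Construction of the Coupling

We reveal $X$ and $X'$ by queries for the partners of vertices. Each answer has the correct conditional law given the revealed edges of its own permutation. Thus $X\sim\nu$, and $\nu(X)$ is the product of the probabilities of its answers. The same holds for $X'$.

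Any two possible answers to a query are related by a transposition. So when $N'$ answers are possible, each has probability between $\kappa/N'$ and $1/(\kappa N')$.

The queries are grouped into at most $n$ rounds. At the start of a round, both permutations have the same $N$ free rows and $N$ free columns. Let $I$ and $I'$ be the edges of $X$ and $X'$ revealed during the round, with vertex sets $V(I)$ and $V(I')$. Put $\ell=\lceil C_1L\rceil$. If $N\le4\ell$, a *final round* reveals the rest of both permutations independently. Otherwise the round has two steps.

1. Choose an ordered pair $(i,i')$ of distinct free rows uniformly. Let $p$ and $p'$ be the laws of their ordered pair of partners $o=(c,c')$ in $X$ and $X'$. Draw the two answers from a maximal coupling. If they differ, call the round a *disagreement*.
2. While $V(I)\ne V(I')$, choose $u\in V(I')\setminus V(I)$ and $u'\in V(I)\setminus V(I')$ on the same side. Reveal the partner of $u$ in $X$ and of $u'$ in $X'$, maximally coupled.

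Note that $p(o)$ and $p'(o)$ are $\Theta(N^{-2})$.

In Step 2, the quantity $|V(I)\setminus V(I')|$ starts at no more than 2 and never increases. It decreases whenever the two answers coincide. While $|I|\le\ell$, at least $N/2$ possible answers are common to both queries, so they coincide with probability at least $\kappa/2$. The expected number of iterations in this range is thus at most $4/\kappa$. For large $C_1$, we also have $\mathbb P(|I|>\ell)\le n^{-10}$.

Condition on the history before the round. Let $\omega_e$ be the probability of a disagreement with $|I|\le\ell$ and $e\in I\cup I'$. Put
$$\chi=\mathbb E_{i,i'}\sum_o(p(o)-p'(o))^2.$$
We claim that
$$\max_e\omega_e=O(N^{-2}),\qquad \sum_e\omega_e^2=O(\chi). \tag{7}$$

Let $\omega^0_e$ be the probability of a disagreement in which $e$ is revealed in Step 1. Then
$$\omega^0_{ic}\le\frac2N\,\mathbb E_{i'}\sum_{c'}|p(c,c')-p'(c,c')|.$$
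So $\omega^0$ satisfies (7), by the Cauchy-Schwarz inequality.

While $|I|\le\ell$, each possible answer in Step 2 has probability $O(1/N)$. A vertex $u$ is queried in Step 2 at most once, and only after it has occurred as an answer. The probability of a disagreement in which $u$ is queried in this range is therefore at most $\sum_{e\ni u}\omega^0_e+O(1/N)\sum_e\omega^0_e$. Hence
$$\omega_{ic}\le\omega^0_{ic}+O\Big(\frac1N\sum_{c'}\omega^0_{ic'}+\frac1N\sum_{i'}\omega^0_{i'c}+\frac1{N^2}\sum_e\omega^0_e\Big).$$
Averaging contracts both the $\ell_\infty$ and the $\ell_2$ norm. This proves (7).

We now modify Step 1. For $o=(c,c')$, let $\bar o=(c',c)$ and
$$\sigma(o)=c_1(\omega_{ic}+\omega_{ic'}+\omega_{i'c}+\omega_{i'c'}).$$
By (7), we can choose a constant $0<c_1\le1$ such that
$$\sigma(o)\le\tfrac12\min\{p(o),p'(o)\},\qquad \mathbb E_{i,i'}\sum_o\sigma(o)^2=O(\chi). \tag{8}$$
For each $o$, move mass $\sigma(o)$ from the outcome $(o,o)$ to the outcome $(o,\bar o)$. Call a round drawn from this moved mass an *exchange*, and do not count it as a disagreement. Since $\sigma(o)=\sigma(\bar o)$, the marginals are unchanged. The disagreements are also unchanged, and an exchange needs no Step 2.

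The *vector of the round* is $v=\sum_{e\in I'}a_e-\sum_{e\in I}a_e$, except that we set $v=0$ in the final round and whenever $|I|>\ell$. Thus $\|v\|_2\le2\ell$, and $\|v\|_2\le4$ for an exchange. Let $H=\mathbb E[vv^{\mathsf T};\text{exchange}]$. We claim that
$$\mathbb E[vv^{\mathsf T};\text{disagreement}]\preceq k_1H,\qquad k_1=2\ell/c_1. \tag{9}$$

To see this, put
$$\tilde a_{ic}=N^{-2}\sum_{i',c'}(a_{ic}+a_{i'c'}-a_{ic'}-a_{i'c}),$$
where the sum is over the free rows and columns. Each nonzero summand is minus the vector of an exchange that has probability at least $c_1\omega_{ic}/N^2$. Jensen's inequality gives $H\succeq c_1\sum_e\omega_e\tilde a_e\tilde a_e^{\mathsf T}$.

The difference $\tilde a_{ic}-a_{ic}$ is a function of $i$ plus a function of $c$. Since $V(I)=V(I')$, we may compute $v$ with $\tilde a$ in place of $a$. Hence $vv^{\mathsf T}\preceq2\ell\sum_{e\in I\cup I'}\tilde a_e\tilde a_e^{\mathsf T}$ when $|I|\le\ell$, which proves (9).

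### B. Construction of the Splits

Fix $t\in[0,1]$ and put $\rho=t(1-t)$. In round $s$, *rule $t$* chooses a bit $\xi_s$ immediately after Step 1. In the final round it chooses the bit beforehand. The pair $(Z,\bar Z)$ receives $(I,I')$ if $\xi_s=0$, and $(I',I)$ otherwise. Both $Z$ and $\bar Z$ are permutations, because $V(I)=V(I')$.

Let $E_s=\sum_{r\le s}(\xi_r-t)v_r$. Using fresh randomness, the rule takes
$$\mathbb P(\xi_s=1)=t-\rho b_s.$$
Here $b_s=\gamma\langle E_{s-1},v_s\rangle$ in an exchange, and $b_s=0$ otherwise. This is the feedback of the self-balancing walk [16]. If this formula gives $|b_s|>c_2$, we set $b_s=0$ instead and say that the rule *saturates*. The constant $c_2\le1$ and the gain $\gamma$ are chosen below. The bits do not influence the coupling.

Run the rules $t=0,1/n,\dots,1$ on the same coupling, padded with empty rounds to $n$ rounds. For each $k$ and $s$, take the bits of rule $k/n$ in the first $s$ rounds and those of rule $(k-1)/n$ afterwards. Ordered by $k$ and then by $s$, these give the pairs $(Z_j,\bar Z_j)$. Consecutive pairs differ in at most one round.

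We check that each pair is a split. Let $R$ be the product of the conditional probabilities, given the whole history, of the answers received by $Z$. Define $\bar R$ likewise. These are weights, as in Lemma 4.3. In Step 2 and in the final round the bit is already known, so those factors cancel in (2). It remains to prove (4) for Step 1, averaged over $(i,i')$.

Use the charges from Lemma 4.3. Fix $o$ and assume $p^+=p(o)\ge p'(o)=p^-$. The other case is symmetric, with $1-t$ in place of $t$. Write $\Delta=p^+-p^-$ and $\sigma=\sigma(o)$.

Without feedback, $q=p^+-t\Delta$ and $\bar q=p^-+t\Delta$. The expected charge to $o$ is then
$$(p^--\sigma)\Big(1+\frac{\rho\Delta^2}{2p^+p^-}\Big)+(\Delta+\sigma)\frac{p^+-2\rho\Delta}{2p^+}+\sigma\,\frac{p^-+2\rho\Delta}{2p^-}.$$
The three terms come from equal answers, from $o$ occurring only in $X$, and from $o$ occurring only in $X'$. By (8), their sum is
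$$\frac{p^++p^-}2-\frac{\rho\Delta^2(p^--\sigma)}{2p^+p^-}\le\frac{p^++p^-}2-\frac{\rho\Delta^2}{4p^+}.$$

Feedback changes $q$ and $\bar q$ by $\zeta$ and $-\zeta$, where $|\zeta|\le2\rho c_2\sigma$. The charges from equal answers and from disagreements each rise by at most $|\zeta|\Delta/(2p^-)$. The two charges from exchanges each rise by at most
$$\frac{\sigma}{2p^-}\big(|\zeta|+\rho c_2(\Delta+2|\zeta|)\big).$$
The total rise is at most $3\rho c_2\sigma(\Delta+\sigma)/p^-$.

Sum over $o$ and average over $(i,i')$. By (8), the left side of (4) is at most
$$1-\Omega(\rho N^2\chi)+O(c_2\rho N^2\chi).$$
This is at most 1 for a small enough constant $c_2$, whatever the value of $\gamma$.

### C. The Error Bound

Put
$$y_0=k_1+12L,\qquad \sqrt\gamma=\frac{c_2}{4(2y_0+20L)},\qquad y_1=\frac{c_2}{4\gamma}.$$
Then $y_0\ge2\ell$, $64\gamma y_0^2\le1$ and $y_1=O(L^2)$.

Fix $t$. Let $\Gamma_s=\mathrm{Id}-\gamma\rho v_sv_s^{\mathsf T}$ in an exchange, and $\Gamma_s=\mathrm{Id}$ otherwise. Define positive semidefinite matrices by
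$$Y_0=0,\qquad Y_s=\Gamma_sY_{s-1}\Gamma_s+\gamma\rho v_sv_s^{\mathsf T}.$$
They depend on the coupling but not on the bits.

*Bounding $Y_s$.* We use the trace exponential method [17]. Write $Y=Y_{s-1}$, $v=v_s$ and $G=Y_s-Y$, and suppose $\|Y\|\le y_0$. Whenever $\|G\|\le1$, the Golden-Thompson inequality $\operatorname{tr}e^{Y+G}\le\operatorname{tr}(e^Ye^G)$ gives
$$\operatorname{tr}e^{Y+G}-\operatorname{tr}e^Y\le\operatorname{tr}\big(e^Y(G+G^2)\big).$$

In a disagreement, $G=\gamma\rho vv^{\mathsf T}$ has norm at most 1. The increase is then at most $2\gamma\rho\,v^{\mathsf T}e^Yv$.

In an exchange,
$$G=\gamma\rho(vz^{\mathsf T}+zv^{\mathsf T}),\qquad z=(\lambda\,\mathrm{Id}-Y)v,\qquad \lambda=\tfrac12(1+\gamma\rho\,v^{\mathsf T}Yv)\in[\tfrac12,1].$$
Here $\|z\|_2\le4y_0$, so again $\|G\|\le1$. Since $z^{\mathsf T}e^Yz\le y_0^2\,v^{\mathsf T}e^Yv$,
$$\operatorname{tr}(e^YG^2)\le2\gamma^2\rho^2\big(\|z\|_2^2\,v^{\mathsf T}e^Yv+\|v\|_2^2\,z^{\mathsf T}e^Yz\big)\le\gamma\rho\,v^{\mathsf T}e^Yv.$$
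The increase is thus at most $\gamma\rho\,v^{\mathsf T}e^Y(3-2Y)v$.

By (9), the expected increase in one round is at most
$$\gamma\rho\operatorname{tr}\big(He^Y(3+2k_1-2Y)\big)\le e^{k_1}.$$
The last step uses $\operatorname{tr}H\le16$ and $\max_ye^y(3+2k_1-2y)=2e^{k_1+1/2}$. Stopping when $\|Y_s\|$ first exceeds $y_0$ gives
$$\mathbb P\big(\max_s\|Y_s\|>y_0\big)\le(d+ne^{k_1})e^{-y_0}\le e^{-10L}. \tag{10}$$

*Bounding $E_s$.* Condition on the entire coupling, and suppose $\max_s\|Y_s\|\le y_0$. In a round without saturation,
$$E_s=\Gamma_sE_{s-1}+(\xi_s-\mathbb E\xi_s)v_s,$$
where the expectation is conditional on the earlier bits. The conditional variance of $\xi_s$ is at most $2\rho$.

Let $\|\theta\|_2\le\sqrt\gamma$. Then $|\langle\theta,v_s\rangle|\le1$ and $\|\Gamma_s\theta\|_2\le\sqrt\gamma$. Using $e^x\le1+x+x^2$ for $|x|\le1$, induction on $s$ gives
$$\mathbb E\big[e^{\langle\theta,E_s\rangle};\ \text{no saturation up to round }s\big]\le\exp(2\theta^{\mathsf T}Y_s\theta/\gamma)\le e^{2y_0}.$$
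Now $\sqrt\gamma\,y_1=2y_0+20L$. So for each $u$ with $\|u\|_2\le1$, the probability that $\langle u,E_s\rangle>y_1$ with no saturation up to round $s$ is at most $e^{-20L}$.

Apply this to the signed coordinate vectors, and to $\pm v_{s+1}/4$ when round $s+1$ is an exchange. The latter choices rule out a first saturation. With (10), we obtain $\max_s\|E_s\|_\infty\le y_1$ except with probability $e^{-10L}+4nd\,e^{-20L}$.

Finally, take a union bound over the $n+1$ rules and over the event that some non-final round has $|I|>\ell$. The total failure probability is at most $n^{-5}$.

Outside this event, consecutive states $Z_j$ differ in at most $4\ell$ rows. As in Lemma 3.2, $A(Z_j)$ differs from a point of the segment by three errors $E_s$, a vector of length at most 2, and the contribution of the final round. Its distance from the segment is therefore at most $3y_1+2+8\ell=O(L^2)$. ∎
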